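# The memory cost of one repeated falsehood in truth-tracking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lexicographic revision finds the true world among $n$ possibilities even when finitely many observations are false, provided that they are later corrected. It has $n!$ memory states, whereas $2^n$ suffice for truthful data. We study deterministic learners that receive one datum per step and know the worlds, but not which propositions are observable. We prove that tolerating a single false datum, which may be repeated before its final correction, takes $n!\,(\ln n)^{-n}e^{o(n)}$ states. The same estimate holds for any number of false data between $1$ and $o(\log n)$. If the single false datum occurs at most $r$ times, with $1\le r\le n$, the cost is $\Theta(n\log(1+r))$ bits. The lower bounds assume no rationality postulates, and AGM learners attain them.

## 1 Introduction

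An agent who can trust her observations has little to remember. It is enough to know which possibilities are still open, and this takes one bit per possible world. An agent who may be misinformed must also be ready to return to a possibility that she has rejected. Belief Revision prepares her for this with a plausibility order, which on $n$ worlds takes about $\log n$ bits per world. How much of this structure does she need in order to reach the truth? Could she manage with far less if her source were almost always right?

Baltag, Gierasimczuk and Smets [3, 5] evaluate revision methods in the AGM tradition [1] by their ability to identify the real world in the limit [8]. For fallible observations they introduce *fair* streams, in which errors are finite in number and each is eventually corrected. Of the three methods that they compare, only lexicographic revision is universal for such streams on negation-closed epistemic states [3, Propositions 14 and 15]. Baccini, Christoff, Gierasimczuk and Verbrugge [2] show that minimal revision fails on fair streams even over finite states. These results concern particular methods. They leave room for a much cheaper method, especially when false data are scarce.

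We determine how much room there is. Suppose that the source asserts at most one false proposition, possibly many times, and corrects it after the last assertion. We show that a reliable learner then needs
$$\log n!-n\log\ln n+o(n)$$
bits of memory, and that this amount is enough. Lexicographic revision uses $\log n!$ bits. It is therefore optimal up to a factor $1+o(1)$ even against this very mild source. The same estimate holds with up to $o(\log n)$ different false propositions. Thus the first falsehood raises the cost from about one bit per world to almost $\log n$, while the next $o(\log n)$ together add only $o(1)$ bits per world. We also show that repetition is what causes the cost. If the one falsehood occurs at most $r$ times, with $1\le r\le n$, then $\Theta(\log(1+r))$ bits per world are necessary and sufficient.

Our learners are deterministic finite automata that read one proposition per step. They know the set of worlds, but they must succeed whichever negation-closed family of propositions is the observable one. Lexicographic revision from any fixed linear prior meets this demand. Some such demand is necessary, since a learner who knows that certain observables are bound to be reported can ignore all the others (Proposition 3). Alternatively, the learner may know the entire epistemic state, if streams need only be complete up to entailment, as in [4]. Our theorems hold on that reading too (Proposition 4).

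Memory has been studied in three neighbouring lines of work. Within Belief Revision, Kelly [9] describes a conflict between remembering past data and predicting future data, and Liberatore [12] compares the succinctness of representations of doxastic states. Within Learning Theory, Carlucci, Case, Jain and Stephan [6] consider learners with finitely many memory states, and recent papers [10, 17] study generation and identification in the limit with bounded memory. None of these works determines the memory needed for corrected errors. Finally, in Automata Theory, the update rule of lexicographic revision is essentially that of the *index appearance record* (see [11]), and Löding [13] proved factorial lower bounds for the translations that use such records. His automata must classify all infinite words, while ours need only handle eventually truthful streams with one false datum. His bounds therefore do not apply here. Our first proof does borrow his idea of driving an automaton as far as it will go on successively smaller alphabets.

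## 2 Notation and Basic Notions

Throughout, $W$ is a set of $n\ge2$ possible worlds, $\overline P=W\setminus P$, and $\log$ is to base $2$.

**Definition 1.** A *report* is a nonempty set $P\subseteq W$. It *refutes* $s$ if $s\notin P$. It *favours $s$ over $t$* if $s\in P$ and $t\notin P$. It *separates* two worlds if it favours one over the other. A *vocabulary* is a family $\Phi$ of nonempty proper subsets of $W$ that is closed under complement and separates every two distinct worlds.

A vocabulary is a finite negation-closed epistemic state in the sense of [3], with each nontrivial observable identified with its truth set. The report $W$ stands for a step without an observation. As in [2, 5], the learner receives one report per step.

**Definition 2.** A *history* is a finite sequence of reports. A *$\Phi$-stream* is an infinite sequence of members of $\Phi\cup\{W\}$. It is *fair for $s$* if:

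1. every $P\in\Phi$ with $s\in P$ occurs in it;
2. only finitely many of its entries refute $s$;
3. every entry $P$ that refutes $s$ is followed, at some later position, by $\overline P$.

**Error Budgets.** We distinguish the number of false propositions from the number of times that each is asserted.

**Definition 3.** Let $k\in\{0,1,2,\dots\}$ and $r\in\{1,2,\dots\}\cup\{\infty\}$. A world $s$ is *within the budget $(k,r)$* in a history or stream if at most $k$ distinct reports in it refute $s$, and each of these occurs at most $r$ times.

The value $r=\infty$ means that no bound is fixed in advance. Each fair stream still has only finitely many false entries. True reports may always be repeated freely.

## 3 Learning with Finite Memory

**Definition 4.** A *learner* on $W$ consists of a finite set $Q$ of memory states, an initial state $q_0$, a transition function $(q,P)\mapsto q\cdot P$ defined for all reports $P$, and a conjecture $\beta(q)\subseteq W$ for each $q\in Q$. We write $q\cdot h$ for the state reached from $q$ by reading $h$. A history $h$ *leads to* $q_0\cdot h$.

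**Definition 5.** A learner is *$(k,r)$-reliable* if the following holds for every vocabulary $\Phi$ and every world $s$. On each $\Phi$-stream that is fair for $s$, and in which $s$ is within the budget $(k,r)$, all but finitely many conjectures equal $\{s\}$. We write $M(n,k,r)$ for the least number of states of such a learner.

The quantity $M(n,k,r)$ is nondecreasing in $k$ and in $r$. Memory states are arbitrary objects, and the transition function is not charged for. For the upper bounds we impose a rationality requirement as well.

**Definition 6.** An *AGM learner* is a learner in which each state $q$ carries a linear order on $W$, such that $\beta(q)$ consists of the first world in that order and $\beta(q\cdot P)$ consists of the first world of $P$ in that order.

This is the linear case of the usual semantics for AGM revision of epistemic states [7]. A state may hold information beyond its order.

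**Two Familiar Learners.** *Conditioning* from a flat prior stores, and conjectures, the intersection of the reports received. *Lexicographic revision* [14] stores a linear order on $W$ and conjectures its first world. On receiving $P$ it moves the members of $P$ to the front, keeping the order inside $P$ and inside $\overline P$. The next statement is the finite, one-datum case of [3, Proposition 15].

**Proposition 1.** Lexicographic revision from any linear prior is an AGM learner with $n!$ states, and it is $(k,r)$-reliable for all $k$ and $r$.

Without errors, conditioning is close to optimal.

**Proposition 2.** $\binom{n}{\lfloor n/2\rfloor}\le M(n,0,r)\le2^n$.

The quantifier over vocabularies in Definition 5 cannot simply be dropped.

**Proposition 3.** For each fixed vocabulary $\Phi$, some learner with at most $2^{n-1}$ states converges to the true world on all fair $\Phi$-streams.

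**Defeat.** Fix a budget. Both our lower and our upper bounds rest on the following relation.

**Definition 7.** A world $s$ *defeats* $t$ in a history $h$, written $s\rhd_h t$, if:

- (a) $s$ is within the budget in $h$;
- (b) some entry of $h$ favours $s$ over $t$;
- (c) every entry of $h$ that favours $t$ over $s$ is followed later in $h$ by its complement.

A reliable learner cannot confuse opposite defeats.

**Lemma 1.** If histories $h$ and $h'$ lead to the same state of a reliable learner, then there are no worlds $s,t$ with $s\rhd_h t$ and $t\rhd_{h'}s$.

In the other direction, it is enough to maintain an order that respects defeats.

**Lemma 2.** Suppose that each state $q$ of a finite automaton $(Q,q_0,\cdot)$ over the reports carries a linear order $<_q$ on $W$, and that $s\rhd_h t$ always implies $s<_{q_0\cdot h}t$. Then there is a reliable AGM learner with $n|Q|$ states.

## 4 Convergence to Truth under an Error Budget

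**Unlimited Repetition.** Let $S(n,j)$ be the number of partitions of an $n$-element set into $j$ nonempty blocks. Our main result is the following lower bound.

**Theorem 1.** For every $j$ with $2\le j\le n$,
$$M(n,1,\infty)\ \ge\ S(n,j)\Big/\binom nj^{2}.$$
In particular, $M(n,1,\infty)\ge n!\,(\ln n)^{-n}e^{-o(n)}$.

One might try to prove this by listing many histories of which any two conflict in the sense of Lemma 1. With one false datum, no such list has more than $3^n$ members (see the remark in Appendix B). Our histories are instead adapted to the learner. Given a partition of $W$, we repeatedly deny its blocks and retire them one at a time. After retiring a block, we continue until the learner's uncertainty about that block can grow no further. The final memory state then almost determines the partition.

The bound is tight, and it remains tight with more false data.

**Theorem 2.** If $k=k(n)=o(\log n)$, there are $(k,\infty)$-reliable AGM learners with at most $n!\,(\ln n)^{-n}e^{o(n)}$ states.

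**Corollary 1.** If $1\le k(n)=o(\log n)$, then
$$\log M(n,k,\infty)=\log n!-n\log\ln n+o(n).$$

**Limited Repetition.** The proof of Theorem 1 may use very long histories. A different argument gives the cost of each number of repetitions, up to a constant factor.

**Theorem 3.** There are absolute constants $c,C>0$ such that, for all $n\ge2$ and $r\ge1$,
$$c\,n\log\bigl(1+\min(r,n)\bigr)\ \le\ \log M(n,1,r)\ \le\ C\,n\log\bigl(1+\min(r,n)\bigr).$$
The upper bound is attained by AGM learners.

**Consequences for Revision Methods.** Suppose that an agent remembers only a ranking function $W\to\{0,\dots,\ell-1\}$, or only a plausibility preorder on $W$ with at most $\ell$ levels. She then has at most $\ell^n$ memory states. Taking $n$-th roots in Theorems 1 and 3 gives the following.

**Corollary 2.** If such a learner is $(1,\infty)$-reliable, then $\ell\ge(1-o(1))\,n/(e\ln n)$. If it is $(1,r)$-reliable, then $\ell\ge(1+\min(r,n))^c$.

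So no fixed finite scale of plausibility degrees gives $(1,\infty)$-reliability for all $n$, whatever the revision rule. This covers the memory-free learners of [3], whose state is just their conjecture.

**Completeness up to Entailment.** Consider the single epistemic state in which every nonempty proper subset of $W$ is observable. Call a stream *fair up to entailment* for $s$ if it satisfies clauses 2 and 3 of Definition 2, and its entries that are true at $s$ have intersection $\{s\}$.

**Proposition 4.** Theorems 1–3 remain true when reliability is defined by these streams on this one state.

We do not know whether the range $k=o(\log n)$ in Corollary 1 can be enlarged, nor the best constants in Theorem 3.

## APPENDIX

## A Proofs from Section 3

We use the following observation.

**(∗)** If a $\Phi$-stream is fair for $s$, and $s$ is within the budget, then every long enough initial segment $h$ satisfies $s\rhd_h t$ for all $t\ne s$.

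Indeed, for each $t\ne s$ some member of $\Phi$ favours $s$ over $t$, and it occurs by clause 1. Entries that favour $t$ over $s$ refute $s$. They are therefore finite in number, and each is followed by its complement.

**Lemma 1.** *Histories with opposite defeats lead to different states of a reliable learner.*

*Proof.* Suppose that $s\rhd_h t$ and $t\rhd_{h'}s$. Let $g$ list all reports that contain both $s$ and $t$. Let $\Phi$ consist of the reports in $hg$ other than $W$, together with their complements. The worlds $s,t$ are separated by an entry of $h$. Each $u\notin\{s,t\}$ is separated from all other worlds by $W\setminus\{u\}$, which occurs in $g$. Hence $\Phi$ is a vocabulary.

Consider the stream $hgWW\cdots$. All entries that refute $s$ lie in $h$, so they are finite in number and $s$ is within the budget. Let $P$ be such an entry. If $t\in P$, then $\overline P$ follows in $h$ by (c). If $t\notin P$, then $\overline P$ occurs in $g$. This proves clause 3. For clause 1, let $s\in P\in\Phi$. One of $P,\overline P$ occurs, and if $\overline P$ does, then so does $P$ by clause 3. Thus the stream is fair for $s$.

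By symmetry, $h'gWW\cdots$ is fair for $t$ over some vocabulary, with $t$ within the budget. If $h$ and $h'$ led to the same state, the conjectures from that state along $gWW\cdots$ would converge both to $\{s\}$ and to $\{t\}$. But $s\ne t$ by (b). ∎

**Lemma 2.** *An automaton whose orders respect defeats yields a reliable AGM learner with $n$ times as many states.*

*Proof.* Use the states $(q,w)\in Q\times W$, starting from $q_0$ and any world. The conjecture at $(q,w)$ is $\{w\}$. The order at $(q,w)$ puts $w$ first and arranges the remaining worlds by $<_q$. On receiving $P$, move to $(q\cdot P,w')$, where $w'$ is the first member of $P$ in this order. This is an AGM learner.

We show by induction that the conjectured world is never defeated. In the empty history there are no defeats. Let $h$ lead to $(q,w)$, and suppose that $s\rhd_{hP}w'$. We have $w'\in P$. Also $s\in P$, since otherwise the last entry would violate (c). So $P$ does not separate $s$ and $w'$, and hence $s\rhd_h w'$. The induction hypothesis gives $w'\ne w$. Thus $w\notin P$, and $w'$ is the $<_q$-first member of $P$. This contradicts $s\in P$ and $s<_q w'$.

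By (∗), every world other than the true one is defeated from some point on. The learner therefore converges to the true world. ∎

**Proposition 1.** *Lexicographic revision is a reliable AGM learner with $n!$ states.*

*Proof.* Only reliability needs an argument. If $s\rhd_h t$, then by (b) and (c) the last entry that separates $s$ and $t$ favours $s$. That entry puts $s$ before $t$, and later entries keep their order. Now apply (∗). ∎

**Proposition 2.** $\binom{n}{\lfloor n/2\rfloor}\le M(n,0,r)\le2^n$.

*Proof.* Conditioning gives the upper bound. For distinct reports $P,P'$ of size $\lfloor n/2\rfloor$, choose $s\in P\setminus P'$ and $t\in P'\setminus P$. Then $s\rhd_{(P)}t$ and $t\rhd_{(P')}s$. By Lemma 1, these one-entry histories lead to different states. ∎

**Proposition 3.** *For a fixed vocabulary, $2^{n-1}$ states suffice.*

*Proof.* Start with the partition $\{W\}$. Repeatedly choose a member of $\Phi$ that separates two worlds in one block, and refine the partition by it. After at most $n-1$ choices all blocks are singletons. For each chosen $P$, store one bit that says which of $P,\overline P$ was received last, with an arbitrary initial value. On a fair stream for $s$, these bits eventually give the truth values at $s$, which determine $s$. ∎

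## B Unlimited Repetition: Proofs

Fix a budget and a learner that is reliable for it. For a state $q$ and distinct worlds $s,t$, define two relations.

- $s\succeq_q t$ if some history leading to $q$ has $s$ within the budget and has no entry that favours $t$ over $s$.
- $s\succ_q t$ if some history $h$ leading to $q$ has $s\rhd_h t$.

We do not assume that either relation is transitive. By Lemma 1, $\succ_q$ is asymmetric. Let $G_q$ be the graph on $W$ in which $s,t$ are adjacent when both $s\succeq_q t$ and $t\succeq_q s$. The *denial* of a nonempty proper subset $X$ of $W$ is the report $\overline X$.

**Lemma 3.** *Suppose that $s\succeq_q t$ and that no entry of $g$ refutes $s$. Then $s\succeq_{q\cdot g}t$. If, in addition, some entry of $g$ refutes $t$, then $s\succ_{q\cdot g}t$.*

*Proof.* Let $h$ witness $s\succeq_q t$. In $hg$, the world $s$ is still within the budget, and no entry favours $t$ over $s$. An entry of $g$ that refutes $t$ favours $s$ over $t$, and so gives $s\rhd_{hg}t$. ∎

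Call a partition of $W$ *compatible* with a directed graph $H$ on $W$ if two conditions hold. First, any two distinct members of a block are joined by an arc in some direction. Second, the blocks can be numbered so that every arc between different blocks goes from the lower number to the higher.

**Lemma 4.** *At most $\binom nj^2$ partitions into $j$ blocks are compatible with a given $H$.*

*Proof.* A directed cycle cannot leave a block of a compatible partition. Hence every block is a union of strongly connected components. Contract these components to obtain an acyclic graph $H'$ with at most $n$ vertices. In $H'$ each block is an acyclic tournament, so its arcs order it linearly.

Record the set $F$ of first vertices of the blocks and the set $Z$ of last vertices. There are at most $\binom nj^2$ possible records. We show that the record determines the partition.

Take two compatible partitions with the same record. Let $\sigma$ and $\sigma'$ be their successor maps within blocks. Both are bijections from $V(H')\setminus Z$ onto $V(H')\setminus F$, and both follow arcs. List the blocks of the first partition according to their numbering, each in its internal order. Let $\pi(v)$ be the position of $v$ in this list. Every arc increases $\pi$, so for each $v\notin Z$,
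$$\pi(\sigma'(v))\ \ge\ \pi(v)+1\ =\ \pi(\sigma(v)).$$
The sums of the two sides over $v\notin Z$ are equal, because $\sigma$ and $\sigma'$ have the same image. Thus equality holds for every $v$. So $\sigma=\sigma'$, and the partitions coincide. ∎

**Theorem 1.** *Every $(1,\infty)$-reliable learner has at least $S(n,j)/\binom nj^2$ states for $2\le j\le n$, and hence at least $n!\,(\ln n)^{-n}e^{-o(n)}$ states.*

*Proof.* For each state $q$, fix an orientation $H_q$ of $G_q$ in which an edge $\{s,t\}$ points from $s$ to $t$ whenever $s\succ_q t$. This is possible because $\succ_q$ is asymmetric. By Lemma 4, the first claim follows if every partition into $j$ blocks is compatible with some $H_q$.

Let $X_1,\dots,X_j$ be the blocks of a partition, and let $D_i$ be the denial of $X_i$. Let $\Gamma_i$ be the set of finite sequences over $\{D_{i+1},\dots,D_j\}$. No such sequence refutes a member of $X_i$. Put
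$$U_i(q)=\{(s,t): s\in X_i,\ s\succeq_q t\}.$$

Start with $p_0=q_0$. For $i=1,\dots,j-1$, choose $g_i\in\Gamma_i$ so that $|U_i(p_{i-1}\cdot g_i)|$ is as large as possible. A maximum exists because these sizes are at most $n^2$. Set
$$u_i=p_{i-1}\cdot g_i,\qquad p_i=u_i\cdot(D_{i+1},\dots,D_j).$$
Let $f=p_{j-1}$. We check that the partition is compatible with $H_f$.

*Within a block.* The history just constructed leads to $f$ and consists of denials of blocks. For distinct $s,t\in X_i$, only $D_i$ can refute either world, and it refutes both. So $s$ and $t$ are adjacent in $G_f$.

*Between blocks.* Let $s\in X_i$ and $t\in X_m$ be adjacent in $G_f$, with $i<m$. Let $g$ be the part of the history read after reaching $u_i$ in the construction. Then $g\in\Gamma_i$, so Lemma 3 gives $U_i(u_i)\subseteq U_i(f)$. On the other hand, $f=p_{i-1}\cdot(g_ig)$ with $g_ig\in\Gamma_i$, so the choice of $g_i$ gives $|U_i(f)|\le|U_i(u_i)|$. Hence
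$$U_i(u_i)=U_i(f).$$
From $s\succeq_f t$ we conclude that $s\succeq_{u_i}t$. The sequence $g$ contains $D_m$, which refutes $t$. Lemma 3 now gives $s\succ_f t$. So the edge points from $X_i$ to $X_m$, as required.

For the asymptotic claim, let $n$ be large, and put $j=\lfloor n/\ln n\rfloor$ and $b=\lceil n/j\rceil=(1+o(1))\ln n$. Choose positive integers $b_1,\dots,b_j\le b$ with sum $n$. We have
$$b_i!\le eb\,(b/e)^{b_i},\qquad j!\le n^j\le e^n,\qquad \binom nj\le(en/j)^j\le(eb)^j.$$
Therefore
$$\frac{S(n,j)}{\binom nj^2}\ \ge\ \frac{n!}{j!\,b_1!\cdots b_j!\,\binom nj^2}\ \ge\ \frac{n!}{b^n(eb)^{3j}}\ =\ n!\,(\ln n)^{-n}e^{-o(n)}.\qquad∎$$

**Remark.** Call a report *standing* in $h$ if it occurs in $h$ and its complement does not follow its last occurrence. Label each world by the number of distinct standing reports that refute it, capped at $2$. Suppose that $s\rhd_h t$ for the budget $(1,\infty)$. At most one standing report refutes $s$, and any such report refutes $t$. The last entry separating the two worlds is standing and refutes $t$ but not $s$. So $s$ has a smaller label than $t$. Histories with the same labelling therefore never have opposite defeats, and a pairwise conflicting family has at most $3^n$ members.

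**Theorem 2.** *For $k=o(\log n)$, some $(k,\infty)$-reliable AGM learner has at most $n!\,(\ln n)^{-n}e^{o(n)}$ states.*

*Proof.* We construct an automaton to which Lemma 2 applies. A report *splits* a set if it separates two of its members. It is *heavy* if it refutes at least $n/2$ worlds. For $P\ne W$, at least one of $P,\overline P$ is heavy. Fix a linear order on $W$ for breaking ties.

*The automaton.* In its first phase it stores:

- a set $L$ of *live* worlds, with $|L|\ge3n/4$;
- an unordered partition of $L$ into *classes*;
- an ordered partition $C_1,\dots,C_m$ of $L$ into *cells*;
- a counter in $\{0,\dots,k\}$ for each live world.

Initially $L=W$, there is one class and one cell, and all counters are $0$. An incoming entry $P$ is *counted* if it splits a class, or if it is heavy and splits a cell. It is *registered* if it is heavy or splits no cell. The update has four steps, and empty classes and cells are discarded.

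1. If $P$ is counted, add $1$ to the counter of each live world outside $P$.
2. Refine the classes by $P$.
3. If $P$ is registered, replace the list of cells by $C_1\cap P,\dots,C_m\cap P,\ C_1\setminus P,\dots,C_m\setminus P$.
4. Remove the worlds whose counter exceeds $k$ from $L$, and from their classes and cells.

The associated order ranks live worlds by cell, then by increasing counter, and then by the fixed order. The other worlds follow in the fixed order.

If an update leaves $|L|<3n/4$, the automaton enters its second phase. It keeps only $L$ and the associated order. From then on $L$ is fixed, the order on $L$ is revised lexicographically, and the other worlds stay last.

*Invariants.* The following hold by induction during the first phase, up to and including the update that ends it.

- Two live worlds share a class exactly when no entry has separated them.
- Two live worlds share a cell exactly when no heavy entry has separated them.
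- For live worlds in different cells, the last registered entry that separates them favours the one in the earlier cell.

By the first two invariants, each class lies in one cell and has a constant counter. They also show that a counted entry is always the first occurrence of its report. Consequently a world within the budget is never removed.

Moreover, once $P$ has been registered, it splits no cell. Later cells are subsets of the present ones. So every later occurrence of $\overline P$ in the first phase is registered too.

*The order respects defeats.* Let $s\rhd_h t$. Then $s$ is live, and we may assume that $t$ is live as well. Suppose first that all entries of $h$ were processed in the first phase.

If $s$ and $t$ are in different cells, consider the last registered entry that separates them. If it favoured $t$, its complement would follow by (c), and would be a later registered entry separating them. So it favours $s$, and $s$ precedes $t$.

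If they share a cell, no heavy entry separates them. Then no entry $P$ favours $t$ over $s$, since otherwise both $P$ and $\overline P$ would occur, and one of them is heavy. Thus every counted entry that refutes $s$ also refutes $t$. The first entry that separates them split their class. It was therefore counted, and it refutes $t$ but not $s$. So $s$ has the smaller counter and precedes $t$.

Now let $h=h_1h_2$, where $h_1$ ends the first phase. If some entry of $h_2$ separates $s$ and $t$, the last such entry favours $s$, and lexicographic revision puts $s$ before $t$. Otherwise $s\rhd_{h_1}t$. Then $s$ precedes $t$ after $h_1$, and $h_2$ keeps their order.

*Counting states.* Consider a reachable state of the first phase. Every heavy report refutes at least $|L|-n/2\ge|L|/3$ members of the present set $L$. The counters on $L$ sum to at most $k|L|$. Hence at most $3k$ heavy entries have been counted. Only such entries can increase the number of cells, and each at most doubles it. So there are at most $8^k$ cells.

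The state is therefore determined by $W\setminus L$, the partition into classes, and one of $x=(k+1)8^k$ labels for each class, giving its counter and the position of its cell. Let $T$ be the number of such labelled structures on $W$. By the exponential formula, $T/n!$ is the coefficient of $z^n$ in $\exp(z+x(e^z-1))$. All coefficients are nonnegative, so for every $z>0$,
$$T\le n!\,z^{-n}\exp(z+xe^z).$$
Take $z=\ln\bigl(n/(x\ln n)\bigr)$. Since $\ln x=o(\ln n)$, we have $z=(1-o(1))\ln n$, and also $xe^z=n/\ln n$. This gives $T\le n!\,(\ln n)^{-n}e^{o(n)}$.

A state of the second phase is a list of fewer than $3n/4$ worlds. There are at most $n^{1+3n/4}$ such lists, which is negligible in comparison. Lemma 2 multiplies the total by $n$, and this is absorbed in $e^{o(n)}$. ∎

## C Limited Repetition and Entailment: Proofs

**Theorem 3, upper bound.** *For finite $r$, some $(1,r)$-reliable AGM learner has at most $n\,2^n(r+2)^n$ states.*

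This gives the stated bound for $r\le n$. For $r>n$ use Proposition 1.

*Proof.* As is standard in searching with lies [15], count for each world the entries that refute it, capping the count at $r+1$. Also keep a set $E$, initially $W$. On receiving $P$, replace $E$ by $E\cap P$ if this is nonempty, and otherwise *reset* $E$ to $P$. Thus $E$ is always the intersection of a final segment of the history. Put the members of $E$ first. Within $E$ and within $\overline E$, order by increasing count, and break ties in a fixed way.

Let $s\rhd_h t$. Suppose first that no entry favours $t$ over $s$. Then $t\in E$ implies $s\in E$. The world $s$ is refuted at most $r$ times, and $t$ is refuted strictly more often. So $s$ has the smaller capped count, and it precedes $t$.

Suppose instead that some entry $P$ favours $t$ over $s$. Then $P$ is the only report in $h$ that refutes $s$. Just after its last occurrence we have $E\subseteq P$. Since $\overline P$ follows, a reset takes place after that occurrence and no later than the next $\overline P$. From the first such reset on, all entries contain $s$, so $s\in E$ and there are no further resets. At the end $s\in E\subseteq\overline P$, and hence $t\notin E$. Again $s$ precedes $t$. Now apply Lemma 2. ∎

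For the lower bound we use the Sauer–Shelah lemma [16]. A family $\mathcal F$ of subsets of an $m$-element set *shatters* $I$ if every subset of $I$ equals $Y\cap I$ for some $Y\in\mathcal F$. The lemma states that if $\mathcal F$ shatters no set of size $d$, then $|\mathcal F|\le\sum_{a<d}\binom ma$.

**Theorem 3, lower bound.** *Let $N$ be the even member of $\{n-1,n\}$. If $N$ exceeds an absolute constant and $4\le r\le N^{1/5}$, then $M(n,1,r)\ge r^{N/16}$.*

This implies the bound in Theorem 3. Larger values of $r$ are covered by monotonicity, using $\lfloor N^{1/5}\rfloor$ in place of $r$. The cases $r<4$ and bounded $n$ are covered by Proposition 2, after decreasing $c$.

*Proof.* Fix a $(1,r)$-reliable learner with state set $Q$. We may assume that $|Q|<N^{N/16}$. Use the relations $\succeq_q,\succ_q$ and the graphs $G_q$ of Appendix B, for the budget $(1,r)$. Fix $V\subseteq W$ with $|V|=N$.

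A *matching* is a set of disjoint two-element subsets of $V$. A matching $I$ is *induced in $G_q$* if the edges of $G_q$ inside $\bigcup I$ are exactly the members of $I$. Such a matching is determined by its union. So for each $q$ at most $\binom N{2d}$ induced matchings have $d$ pairs.

*Step 1: choosing a matching.* Put $d=\lceil2N^{3/4}\rceil$ and $\ell=\lceil N/(8d)\rceil$. For large $N$ we have $N/8\le\ell d\le N/4$. A uniformly random perfect matching $\mu$ of $V$ contains a given matching of $\ell d$ pairs with probability
$$\prod_{a=0}^{\ell d-1}\frac1{N-1-2a}\ \le\ \Bigl(\frac2N\Bigr)^{\ell d}.$$
Fix $q$. The probability that $\mu$ contains $\ell$ pairwise disjoint matchings of size $d$, each induced in $G_q$, is at most
$$\binom N{2d}^{\ell}\Bigl(\frac2N\Bigr)^{\ell d}\ \le\ \Bigl(\frac{e^2N}{2d^2}\Bigr)^{\ell d}\ \le\ N^{-\ell d/2}\ \le\ N^{-N/16}.$$
Since $|Q|<N^{N/16}$, we can fix $\mu$ for which this happens for no $q$.

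For each $q$, take a maximal family of pairwise disjoint $d$-element subsets of $\mu$ that are induced in $G_q$. Let $B_q\subseteq\mu$ be its union. Then $|B_q|\le(\ell-1)d<N/8$. By maximality, no $d$-element subset of $\mu\setminus B_q$ is induced in $G_q$.

*Step 2: many histories.* Let $b=\lfloor N/(4r)\rfloor$. A *plan* is a sequence $(Y_1,\dots,Y_r)$ obtained as follows. Start the learner at $q_0$ and put $A_1=\mu$. In round $i=1,\dots,r$:

1. present the denials of the pairs in $A_i$, once each and in a fixed order, and let $q_i$ be the state reached;
2. choose any $b$-element set $Y_i\subseteq A_i\setminus B_{q_i}$;
3. put $A_{i+1}=A_i\setminus Y_i$.

Finally present the denials of the pairs in $A_{r+1}$. The state then reached is the *outcome* of the plan.

We always have $|A_i|\ge N/2-rb\ge N/4$, and so $|A_i\setminus B_{q_i}|\ge N/8$. Each round therefore offers at least $(N/(8b))^b\ge(r/2)^b$ choices. Hence there are at least $(r/2)^{br}$ plans.

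For $1\le i\le r$, every pair of $\mu$ is an edge of $G_{q_i}$. Indeed, in the history so far its members are refuted only by its own denial, which has occurred at most $r$ times.

*Step 3: few plans share an outcome.* Fix a state $f$ and an initial part $Y_1,\dots,Y_{i-1}$ of a plan. This initial part determines $A_i$ and $q_i$. Let $\mathcal F$ be the family of choices of $Y_i$ that can be continued to a plan with outcome $f$. Suppose that $\mathcal F$ shatters a set $I\subseteq A_i\setminus B_{q_i}$. We claim that $I$ is induced in $G_{q_i}$.

If not, there are distinct pairs $x,y\in I$ and worlds $s\in x$, $t\in y$ that are adjacent in $G_{q_i}$. By shattering, some plan with the given initial part and outcome $f$ has $x\in Y_i$ and $y\notin Y_i$. After round $i$ this plan never refutes $s$. It does refute $t$, because $y\in A_{i+1}$. Lemma 3 gives $s\succ_f t$. Exchanging the roles of $x$ and $y$ gives $t\succ_f s$. This contradicts the asymmetry of $\succ_f$ and proves the claim.

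By Step 1, it follows that $\mathcal F$ shatters no set of size $d$. The Sauer–Shelah lemma gives $|\mathcal F|\le N^d$. This holds in every round, so at most $N^{dr}$ plans have outcome $f$. Therefore
$$\log|Q|\ \ge\ br\log(r/2)-dr\log N.$$
Here $br\ge N/4-r$, $\ \log(r/2)\ge1$, and $dr\log N=O(N^{19/20}\log N)=o(N)$. For large $N$ we conclude that
$$\log|Q|\ \ge\ \frac N8\log\frac r2\ \ge\ \frac N{16}\log r.\qquad∎$$

**Proposition 4.** *Theorems 1–3 also hold for streams that are fair up to entailment.*

*Proof.* A stream that is fair for $s$ over any vocabulary is fair up to entailment for $s$. So a learner that is reliable in the new sense is reliable in the sense of Definition 5, and the lower bounds carry over.

The upper bounds use fairness only through (∗). That observation remains true, because each $t\ne s$ is refuted by some entry that is true at $s$, and clauses 2 and 3 are unchanged. ∎
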